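# Local asymptotic mixed normality for nonsynchronously observed diffusions with continuous coefficients: the sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogihara (*Bernoulli* **21** (2015) 2024–2072) established local asymptotic mixed normality (LAMN) for a two-dimensional diffusion with three times differentiable coefficients whose components are observed at different times. We prove it in every dimension, with no differentiability in time or space. The drift may be merely measurable in these variables. For time-homogeneous models, continuity of the diffusion matrix and of its parameter derivative is enough. For time-dependent models, a spatial modulus of continuity $\omega$ guarantees LAMN under equidistant or Poisson sampling if and only if $\int_0^1\omega(r)^2r^{-1}dr<\infty$. More irregular sampling is allowed under a condition involving $\omega$, whose order is sharp for every $\omega$.

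## 1. Introduction

On a filtered probability space $(\Omega,\mathcal F,\mathbf F,P)$, let $Y$ be an $m$-dimensional solution of
$$dY_t=\mu(t,Y_t,\sigma_*)\,dt+b(t,Y_t,\sigma_*)\,dW_t,\qquad 0\le t\le T. \tag{1.1}$$
Here $W$ is a Wiener process, $T$ is fixed, and $\sigma_*$ is an unknown point of an open set $\Lambda\subset\mathbb R^d$. Put $a=bb^\star$, where $\star$ denotes transposition. Each component of $Y$ is recorded at its own times. We ask how much information on $\sigma_*$ the records contain when these times become dense.

Transaction prices are the standard example of such data. Hayashi and Yoshida [11] and Malliavin and Mancino [16] estimated the covariation from them, and Ogihara and Yoshida [20] developed quasi-likelihood estimators of $\sigma_*$. Lower bounds for this problem rest on the following notion.

**Definition 1.1.** A family $\{P_{\sigma,n}\}$ is LAMN at $\sigma_*$, with rate $b_n^{1/2}\to\infty$, if there are statistics $\mathcal N_n$ and positive definite $\Gamma_n$ such that, for each $u\in\mathbb R^d$,
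$$\log\frac{dP_{\sigma_*+b_n^{-1/2}u,n}}{dP_{\sigma_*,n}}=u^\star\Gamma_n^{1/2}\mathcal N_n-\frac12u^\star\Gamma_nu+o_p(1)$$
under $P_{\sigma_*,n}$, and $(\mathcal N_n,\Gamma_n)$ converges in law to $(\mathcal N,\Gamma)$. The matrix $\Gamma$ is required to be a.s. positive definite, and $\mathcal N$ to be standard normal and independent of $\Gamma$.

By Jeganathan's theorem [13], the risk of $\Gamma^{-1/2}\mathcal N$ is then a local asymptotic minimax bound for all estimators.

For synchronous observations, LAMN is due to Dohnal [3] in dimension one and to Gobet [10] in higher dimension. Fukasawa and Ogihara [6] treat degenerate diffusions. The work closest to ours is Ogihara [17, Theorem 2.1], which covers nonsynchronous observations for $m=2$. It assumes three derivatives of $b$ and $\mu$ in $(t,x)$, four in $\sigma$, invertibility of convex combinations of values of $b$, and polynomial bounds on gaps and clusters of observation times. Local asymptotic normality has since been obtained for more special coefficients under noise [18] or a growing horizon [19]. All these results use coefficients that are differentiable in the state.

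This paper determines how much regularity is needed. We obtain the conclusion of [17, Theorem 2.1] in two situations:

- the model is time-homogeneous, and $a$ and $\partial_\sigma a$ are continuous;
- $a$ and $\partial_\sigma a$ are continuous, and their modulus of continuity $\omega$ in $x$ satisfies $\int_0^1\omega(r)^2r^{-1}dr<\infty$.

The second case includes every Hölder exponent, and also $\omega(r)=|\log r|^{-\beta}$ near zero for $\beta>1/2$. Whenever the integral diverges, there is a model with modulus $\omega$ that is not LAMN at any rate. To our knowledge the results for $m\ge2$ are new even for synchronous equidistant data.

Two difficulties arise. First, the usual Malliavin weights and pointwise Gaussian bounds are unavailable. We show instead, by a Hermite expansion, that the transition density is an analytic $L^1$-valued function of the coefficients. Second, the bias of the Gaussian score can no longer be discarded, and it depends on unobserved coordinates. We show that it is asymptotically a function of the data, by exchanging pieces of two conditionally independent copies of $Y$.

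Several ideas are borrowed. Revealing the state at the ends of blocks comes from Gloter and Jacod [9] and Gloter and Gobet [8]; see also Le Cam and Yang [15]. The density estimates use a norm of Chemin–Lerner type [2], Angenent's parameter trick [1] and Glaeser's inequality [7]. The exchange argument is a form of the swapping used for Gibbs measures, as in Sheffield [21]. Singular transition laws for continuous coefficients were constructed by Fabes and Kenig [5], and the same square-Dini integral governs absolute continuity of elliptic measure in Fabes, Jerison and Kenig [4].

Section 2 states the results. Section 3 contains the reductions, the density estimates and the conditional variance inequality. Section 4 proves LAMN. The Appendix verifies the sampling conditions in examples and constructs the counterexamples.

## 2. Main results

We write $C$ and $c$ for positive constants that may change, and $\mathcal E$ for the identity matrix. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at zero. Thus $\omega(sr)\le(1+s)\omega(r)$, and $r\le C\omega(r)$ on bounded sets. A likelihood ratio means the density of the absolutely continuous part.

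Fix a modulus $\omega$ and a closed ball $\Lambda_0\subset\Lambda$ centred at $\sigma_*$. The law of $Y_0$ is arbitrary and does not depend on $\sigma$.

**[A1]** On $[0,T]\times\mathbb R^m\times\Lambda_0$ the following hold.

1. The functions $a$ and $\partial_\sigma a$ are continuous, and $a$ is positive definite. The drift is Borel, and $\mu(\cdot,\cdot,\sigma)\to\mu(\cdot,\cdot,\sigma_*)$ locally uniformly as $\sigma\to\sigma_*$. Also $|a|+|\mu|^2\le C(1+|x|^2)$.
2. For each $R$ there is $C_R$ such that, for $j=0,1$ and $|x|,|y|\le R$,
$$|\partial^j_\sigma a(t,x,\sigma)-\partial^j_\sigma a(t,y,\sigma)|\le C_R\,\omega(|x-y|).$$
3. Either $a$ and $\mu$ do not depend on $t$, or
$$\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty. \tag{2.1}$$

Part 1 implies part 2 for some modulus. It also implies that (1.1) has a weak solution, which is unique in law and Markov [22, Chapters 7 and 10].

The component $Y^p$ is observed on a finite random set $\Pi_n^p\subset[0,T]$ containing $0$ and $T$. The sequence $\Pi_n=(\Pi^p_n)_{p\le m}$, $n\ge1$, is independent of $Y$, and its law does not depend on $\sigma$. Let $P_{\sigma,n}$ be the law of the times together with the observed values.

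An *observation interval* joins consecutive points of some $\Pi_n^p$ and carries the label $p$. Let $\ell_n$ be the number of observation intervals and $r_n$ their maximal length. The *grid* is $\bigcup_p\Pi_n^p$, and a *step* joins consecutive grid points.

A closed interval $J$ between two grid points is an *$M$-link* if every component is observed in $J$ and $J$ contains a step of length at least $|J|/M$. For example, any $M$ consecutive steps on which all components are observed form an $M$-link. Let $b_n\to\infty$ be deterministic.

**[A2]** We have $r_n\to^p0$. There are a constant $M$ and $\Pi_n$-measurable grid points $0=T_0<T_1<\dots<T_{J_n}=T$ such that each *window* $[T_{l-1},T_l]$ contains an $M$-link and
$$\frac1{b_n}\sum_lN_l^2\,\omega\big(\sqrt{L_l}\big)^2\to^p0. \tag{2.2}$$
Here $N_l$ is the number of steps in the window and $L_l$ is its length.

For $m\le2$, every window in which all components are observed contains a 1-link. For $m\ge3$ the existence of links is an additional requirement.

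Let $\mathcal I$ be a finite family of intervals with labels $p(I)$, such that intervals with equal labels do not overlap. For symmetric $m\times m$ matrices $A$ and $\Sigma>0$, put
$$S_{\mathcal I}(A)=\left(A^{p(I)p(J)}\frac{|I\cap J|}{\sqrt{|I||J|}}\right)_{I,J\in\mathcal I},\qquad
\mathcal J(\mathcal I;\Sigma,A)=\frac12\operatorname{tr}\left\{\big(S_{\mathcal I}(\Sigma)^{-1}S_{\mathcal I}(A)\big)^2\right\}.$$
This is the Fisher information in direction $A$ of the increments of a Brownian motion with covariance $\Sigma$. Let $\mathcal I(B)$ be the family of observation intervals contained in $B$.

**[A3]** There is a jointly measurable random function $\gamma(t,\Sigma,A)$, determined by $(\Pi_n)_n$, continuous in $\Sigma$ and a quadratic form in $A$, such that for all $t,\Sigma,A$,
$$b_n^{-1}\mathcal J(\mathcal I([0,t]);\Sigma,A)\to^p\int_0^t\gamma(s,\Sigma,A)\,ds<\infty.$$

Define the symmetric matrix $\Gamma$ by
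$$u^\star\Gamma u=\int_0^T\gamma\big(t,a(t,Y_t,\sigma_*),\,u\cdot\partial_\sigma a(t,Y_t,\sigma_*)\big)\,dt. \tag{2.3}$$

**[H]** $\Gamma$ is a.s. positive definite.

**Theorem 2.1.** *Under* [A1]–[A3] *and* [H], *the family $\{P_{\sigma,n}\}$ is LAMN at $\sigma_*$ with rate $b_n^{1/2}$ and information* (2.3). *One can choose $(\mathcal N_n,\Gamma_n)$ to converge $\mathcal F$-stably to $(\mathcal N,\Gamma)$, with $\mathcal N$ independent of $\mathcal F$.*

The next lemma shows that this contains the theorem of [17].

**Lemma 2.1.**

1. *The assumptions of* [17, Theorem 2.1] *imply ours with $\omega(r)=r$. The matrix* (2.3) *is the information matrix given there, provided its formula is read by continuity at zero correlation.*
2. *Conditions* [A2] *and* [A3] *hold for every $m$ and every modulus under synchronous equidistant sampling with $b_n$ steps. They also hold under independent Poisson sampling with intensities $\lambda_pb_n$, where $\lambda_p>0$.*

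As another example, let $\omega(r)=r^\alpha$, and observe two components equidistantly, $n$ and $\lfloor n^\beta\rfloor$ times, with $0<\beta<1$. With $b_n=n$ and windows of length comparable to $n^{-\beta}$, condition (2.2) reads $\beta>1/(1+\alpha)$.

Both (2.1) and (2.2) are sharp in the following sense.

**Theorem 2.2.**

1. *Suppose that $\omega$ violates* (2.1). *In every dimension there is a model satisfying parts 1 and 2 of* [A1], *with $d=1$ and $\sigma_*=0$, such that $P_{\sigma,n}$ and $P_{0,n}$ are mutually singular for every $\sigma\ne0$, every $n$ and every sampling scheme. It satisfies* [H] *for the schemes of Lemma* 2.1(2).
2. *Let $\omega$ be any modulus. There is a time-homogeneous two-dimensional model satisfying* [A1] *with the following property. For each small $\varepsilon>0$, some deterministic scheme satisfies* [A2], [A3] *and* [H], *except that the limit in* (2.2) *is $\varepsilon$, and the conclusion of Theorem* 2.1 *fails.*

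**Corollary 2.1.** *Consider either scheme of Lemma* 2.1(2), *and models satisfying* [H] *and part 1 of* [A1]. *All time-homogeneous ones are LAMN. All those with a given spatial modulus $\omega$ are LAMN if and only if* (2.1) *holds.*

**Remark 2.1.** Theorem 2.1 extends the minimax lower bound to these models. We do not claim that the quasi-likelihood estimators of [20] attain it when the coefficients are rough.

## 3. Preliminary results

We abbreviate $a(t,x)=a(t,x,\sigma_*)$ and $\eta_n=b_n^{-1/2}$. For $u\in\mathbb R^d$, put $\dot a(t,x)=u\cdot\partial_\sigma a(t,x,\sigma_*)$ and $Z_n(u)=dP_{\sigma_*+\eta_nu,n}/dP_{\sigma_*,n}$.

### 3.1. Gaussian information and reductions

The score of $N(0,S_{\mathcal I}(\Sigma+\lambda A))$ at $\lambda=0$ is
$$\xi_{\mathcal I}(x;\Sigma,A)=\tfrac12x^\star S^{-1}S_{\mathcal I}(A)S^{-1}x-\tfrac12\operatorname{tr}\big(S^{-1}S_{\mathcal I}(A)\big),\qquad S=S_{\mathcal I}(\Sigma).$$
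Its variance is $\mathcal J(\mathcal I;\Sigma,A)$.

**Lemma 3.1.** *Let $(\Sigma,A)$ range over a compact set on which $\Sigma>0$.*

1. *In operator norm, $\|S_{\mathcal I}(A)\|\le\|A\|$ and $\|S_{\mathcal I}(\Sigma)^{-1}\|\le\|\Sigma^{-1}\|$. The function $\mathcal J(\mathcal I;\cdot,\cdot)$ is bounded and Lipschitz with constant $C\,\#\mathcal I$.*
2. *If $\mathcal I'$ is obtained from $\mathcal I$ by deleting $j$ intervals, then $|\mathcal J(\mathcal I)-\mathcal J(\mathcal I')|\le Cj$. Moreover $E(\xi_{\mathcal I}-\xi_{\mathcal I'})^2\le Cj$ under $N(0,S)$.*

*Proof.* Define $f^p=\sum_{p(I)=p}x_I|I|^{-1/2}1_I$. Then $\int|f|^2=|x|^2$ and $x^\star S_{\mathcal I}(A)x=\int f^\star Af$. This gives part 1.

Pad $S_{\mathcal I'}(\Sigma)^{-1}$ with zeros. By the Schur complement formula, it differs from $S^{-1}$ by a matrix of rank at most $j$ and bounded norm. This gives the first bound in part 2. It also shows that $\xi_{\mathcal I}-\xi_{\mathcal I'}$ is a centred quadratic form of rank at most $2j$ and bounded norm, which gives the second. ∎

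Fix countable dense sets of times and of pairs $(\Sigma,A)$, containing $0$, $T$ and $(\mathcal E,\mathcal E)$. Call a deterministic sequence of schemes *regular* if it satisfies [A2], and satisfies [A3] on these sets. Every subsequence of our random schemes has a further subsequence that is a.s. regular. For regular schemes $\ell_n=O(b_n)$, because $\mathcal J(\mathcal I;\mathcal E,\mathcal E)=\#\mathcal I/2$.

**Lemma 3.2.** *For a regular sequence, divide $[0,T]$ into $o(b_n)$ blocks $B_k=[v_{k-1},v_k]$ whose maximal length tends to zero. If $\max_k|y_k-Y_{v_{k-1}}|\to0$, then, path by path and for each $t$,*
$$b_n^{-1}\sum_{v_k\le t}\mathcal J\big(\mathcal I(B_k);(a,\dot a)(v_{k-1},y_k)\big)\to\int_0^t\gamma\big(s,(a,\dot a)(s,Y_s)\big)\,ds.$$

*Proof.* At most $m$ observation intervals straddle a given time. By Lemma 3.1, $\mathcal J$ is therefore additive in time up to a bounded error per cut. Hence [A3] holds for subintervals with endpoints in the countable set.

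Taking $(\mathcal E,\mathcal E)$ shows that the normalized count of intervals has limiting density $2\gamma(\cdot,\mathcal E,\mathcal E)$. In particular each block contains $o(b_n)$ intervals. The bounds of Lemma 3.1(1) pass to the limit, so for a.e. $s$ the function $\gamma(s,\cdot,\cdot)$ is locally Lipschitz with constant $C\gamma(s,\mathcal E,\mathcal E)$.

The assertion now holds when $s\mapsto(a,\dot a)(s,Y_s)$ is replaced by a step function with jump times and values in the countable sets. Uniform approximation and the Lipschitz bounds give the general case. ∎

We use the following stronger condition and intermediate statement.

**[A1′]** Condition [A1] holds with $C_R$ independent of $R$. The functions $a$ and $\partial_\sigma a$ are bounded and uniformly continuous, and $a\ge c\mathcal E$. The drift is bounded and does not depend on $\sigma$.

**[L]** Jointly for finitely many $u$, the variables $\log Z_n(u)$ converge stably to $u^\star\Gamma^{1/2}\mathcal N-\frac12u^\star\Gamma u$.

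**Lemma 3.3.** *To prove Theorem* 2.1, *it suffices to prove* [L], *with stability relative to $\sigma(Y)$, for regular deterministic schemes under* [A1′], *without assuming* [H].

*Proof.* If $\|P-P'\|_{TV}+\|Q-Q'\|_{TV}\le\delta$, then
$$E_P\big[\,|dQ/dP-dQ'/dP'|\wedge1\big]\le C\sqrt\delta. \tag{3.1}$$
To see this, split according to whether $dQ'/dP'$ exceeds $\delta^{-1/2}$.

Compose the coefficients with the projection of $x$ onto the ball of radius $R$. This preserves [A1]. By uniqueness up to the exit time and linear growth, the path laws change in total variation by an amount that tends to zero as $R\to\infty$, uniformly on $\Lambda_0$. The matrix $\Gamma$ is unchanged on paths that stay in the ball.

In the truncated model, replacing $\mu(\cdot,\cdot,\sigma_*+\eta_nu)$ by $\mu(\cdot,\cdot,\sigma_*)$ costs $o(1)$ in total variation, by Girsanov's theorem. Thus (3.1) extends [L] from [A1′] to [A1].

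Passing to subsequences and conditioning on $(\Pi_n)_n$ extends [L] to random schemes. All variables involved are measurable with respect to $Y$ and $(\Pi_n)_n$, so the convergence is also $\mathcal F$-stable.

Define $u^\star\Gamma_nu$ by the sum in Lemma 3.2 with $t=T$, blocks of $\lceil r_n^{-1/2}\rceil$ steps, and $y_k$ the vector of the latest observed values at $v_{k-1}$. Replace $\Gamma_n$ by $\mathcal E$ when it is singular. Then $\Gamma_n\to^p\Gamma$.

For the standard basis $(e_i)$, put $\Delta_n^i=\log Z_n(e_i)+\Gamma_n^{ii}/2$, or zero if this is not finite. Let $\mathcal N_n=\Gamma_n^{-1/2}\Delta_n$. By [L], the pair $(\mathcal N_n,\Gamma_n)$ has the required stable limit, and $\log Z_n(u)-u^\star\Delta_n+u^\star\Gamma_nu/2$ converges in law to zero. ∎

Until the end of Section 4, we assume [A1′] and a regular deterministic scheme.

### 3.2. Estimates for transition densities

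Consider pairs $\theta=(h,f)$ of bounded functions on $[0,1]\times\mathbb R^m$. The function $h$ is continuous and takes values in the symmetric matrices, and $f$ is Borel with values in $\mathbb R^m$. Put
$$o_j=\sup\{|h(t,x)-h(t,y)|:\ t\le1,\ |x-y|\le2^{-j}\}.$$
We use two Banach spaces of such pairs. The first has norm
$$\|\theta\|=\|h\|_\infty+\|f\|_\infty+\Big(\sum_{j\ge0}o_j^2\Big)^{1/2}.$$
The second consists of the time-independent pairs, with norm $\|h\|_\infty+\|f\|_\infty$. Let $X^\theta$ be the diffusion started at zero with diffusion matrix $\mathcal E+h$ and drift $f$.

**Proposition 3.1.** *In each of the two spaces there is a ball about zero on which $X^\theta_1$ has a density $\Phi(\theta)$. On this ball $\Phi$ is infinitely differentiable as a map into $L^1(\mathbb R^m)$, and each derivative is bounded.*

*Proof.* It suffices to express $\Phi$ as a power series whose $j$th term comes from a $j$-linear map of norm at most $C^{j+1}$.

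*Step 1: a Hermite expansion.* Let $\nu$ be the standard normal law, $\varphi$ its density, and $\mathcal L=-\Delta+z\cdot\nabla$. In this proof, unmarked norms and inner products of functions of $z$ refer to $L^2(\nu)$. Write $g_k$ for the component of $g$ in the eigenspace $\{\mathcal L=k\}$.

The operators $\nabla$ and $\nabla^2$ lower the degree by one and two. On the $k$th eigenspace their norms are $\sqrt k$ and $\sqrt{k(k-1)}$.

For $\tau\le0$ put
$$\tilde h(\tau,z)=h(e^\tau,e^{\tau/2}z),\qquad\tilde f(\tau,z)=e^{\tau/2}f(e^\tau,e^{\tau/2}z).$$
The process $e^{-\tau/2}X^\theta_{e^\tau}$ has generator $-\frac12\mathcal L+\frac12\tilde h:\nabla^2+\tilde f\cdot\nabla$. Accordingly, define $(\mathcal K_\theta g)_0=0$ and, for $k\ge1$,
$$(\mathcal K_\theta g)_k(\tau)=\int_{-\infty}^\tau e^{-k(\tau-s)/2}\Big\{\tfrac12(\nabla^2)^*(\tilde hg)_{k-2}+\nabla^*(\tilde fg)_{k-1}\Big\}(s)\,ds. \tag{3.2}$$
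Adjoints are taken in $L^2(\nu)$, and components of negative degree are zero.

Let $\mathcal X=L^2((-\infty,0],e^{\tau/2}d\tau;L^2(\nu))$. We have $k\int_0^\infty e^{-ks/2+s/4}ds\le4$. Young's inequality and orthogonality therefore give $\|\mathcal K_\theta\|_{\mathcal X\to\mathcal X}\le C(\|h\|_\infty+\|f\|_\infty)$. For small $\theta$, the series
$$g^\theta=\sum_{j\ge0}\mathcal K_\theta^j1 \tag{3.3}$$
converges in $\mathcal X$ and solves $g=1+\mathcal K_\theta g$. By (3.2) and the Cauchy–Schwarz inequality, each Hermite component of the series converges at every $\tau$, and its sum is continuous in $\tau$.

*Step 2: identification.* Put $p(t,x)=t^{-m/2}g^\theta(\log t,x/\sqrt t)\varphi(x/\sqrt t)$. Polynomials are a core for $\mathcal L$, and $\|\nabla^2\psi\|\le\|\mathcal L\psi\|$. Hence (3.2) shows that $p$ solves the forward equation of $X^\theta$ in distributions. Also $p\in L^2_{\rm loc}((0,1];L^1\cap L^2)$ and $\int p(t,x)\,dx=1$.

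Fix $q=m+3$, $t_1\le1$ and $\psi\in C_c^\infty$. For small $\theta$, the $L^q$ theory of the heat equation gives a solution $w\in W^{1,2}_q((0,t_1)\times\mathbb R^m)$ of the backward equation with $w(t_1,\cdot)=\psi$. By Sobolev embedding, $w$ and $\nabla w$ are bounded and uniformly continuous. The Itô–Krylov formula [14, Section 2.10] gives $w(0,0)=E\psi(X^\theta_{t_1})$.

Away from $t=0$, the function $p$ belongs to the dual of $L^q$. So it can be tested against $w$, and $\int w(t,x)p(t,x)\,dx$ is a.e. constant. This integral differs from $w(t,0)$ by at most $C\sqrt t\,\|g^\theta(\log t)\|$. Since $g^\theta\in\mathcal X$, this bound has essential lower limit zero as $t\downarrow0$. The constant is therefore $w(0,0)$.

Letting $t\uparrow t_1$ at Lebesgue points shows that $p(t_1,\cdot)$ is the density of $X^\theta_{t_1}$ for a.e. $t_1$. By continuity, (3.3) gives the Hermite moments of $e^{-\tau/2}X^\theta_{e^\tau}$ for every $\tau$. Whenever the series converges in $L^2(\nu)$ at a given $\tau$, its sum is the $\nu$-density of this variable. Indeed, both measures have exponential moments and are determined by their moments.

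*Step 3: the first space.* Let $P_0$ project onto degrees below 4, and let $P_j$, $j\ge1$, project onto degrees in $[4^j,4^{j+1})$. We claim that multiplication by any entry of $\tilde h(\tau,\cdot)$ satisfies
$$\|P_{\ge j+1}\,\tilde h\,P_{<j}\|\le Co_j,\qquad j\ge1. \tag{3.4}$$
By mollification, the entry is $h_1+h_2$ with $\|h_2\|_\infty\le o_j$ and $\|\nabla h_1\|_\infty\le C2^jo_j$. Take unit vectors $v$ and $v'$ in the ranges of $P_{<j}$ and $P_{\ge j+1}$, and put $w=\mathcal L^{-1}v'$. Integration by parts gives
$$\langle h_1v,v'\rangle=\langle v\nabla h_1,\nabla w\rangle-\langle\nabla v,w\nabla h_1\rangle+\langle h_1\mathcal Lv,w\rangle.$$
Here $\|\nabla v\|\le2^j$, $\|\mathcal Lv\|\le4^j$, $\|\nabla w\|\le2^{-j-1}$ and $\|w\|\le4^{-j-1}$. The first two terms are thus at most $Co_j$. The last is at most $\frac14\|P_{\ge j+1}h_1P_{<j}\|$. Taking the supremum and absorbing this term proves (3.4).

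From (3.4) and its adjoint,
$$\|P_j(\tilde hg)\|\le\|h\|_\infty\sum_{|i-j|\le1}\|P_ig\|+Co_{(j-1)\vee0}\|g\|.$$
From (3.2), with $P_{-1}=0$,
$$\sup_\tau\|P_j\mathcal K_\theta g\|\le C\sup_\tau\|(P_{j-1}+P_j)(\tilde hg)\|+C2^{-j}\|f\|_\infty\sup_\tau\|g\|.$$
Define $\|g\|_\sharp^2=\sum_j\sup_\tau\|P_jg(\tau)\|^2$, which dominates $\sup_\tau\|g(\tau)\|^2$. Squaring and summing gives $\|\mathcal K_\theta g\|_\sharp\le C\|\theta\|\,\|g\|_\sharp$. This is where square summability of $(o_j)$ is used.

Since $\mathcal K_\theta$ is linear in $\theta$, the series (3.3) at $\tau=0$, multiplied by $\varphi$, is the required power series.

*Step 4: the second space.* Let $\iota=(\mathcal E,0)$ and $\theta_\tau=(e^{-\tau}-1)\iota+e^{-\tau}\theta$. By time homogeneity, $X_1^\theta$ has the law of $X^{\theta_\tau}_{e^\tau}$. Expanding (3.3) gives
$$g^{\theta_\tau}(\tau)=\sum_{i,j\ge0}(e^{-\tau}-1)^ie^{-j\tau}G_{ij}(\theta)(\tau),$$
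where $G_{ij}$ comes from a $j$-linear map into $\mathcal X$ of norm at most $C^{i+j+1}$.

Fix a small $\tau_0>0$. For small $\theta$, the sum of the $L^2(\nu)$ norms of these terms is integrable over $[-\tau_0,0]$. By Step 2, for a.e. such $\tau$, the density of $X_1^\theta$ is the image of this sum under
$$g\mapsto e^{-m\tau/2}(g\varphi)(e^{-\tau/2}\,\cdot).$$
This map is a contraction from $L^2(\nu)$ to $L^1$. Averaging over $\tau\in[-\tau_0,0]$ and summing over $i$ gives the required power series. ∎

Fix $u$ and an integer $K$. For $|\lambda|\le\lambda_0$, with $\lambda_0$ small and independent of $n$, put
$$a_\lambda=a+\lambda\eta_n^{-1}\{a(\cdot,\cdot,\sigma_*+\eta_nu)-a\}.$$
The values $\lambda=0$ and $\lambda=\eta_n$ give the true model and the local alternative.

Define a *modified transition* from $(s,x)$ to time $s+\Delta$ by composing $a_\lambda$ with the projection onto the ball of radius $\Delta^{1/4}$ about $x$. The eighth moment of the maximal displacement is $O(\Delta^4)$. Hence
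$$\text{the true and modified transitions differ by at most }C\Delta^2\text{ in total variation.} \tag{3.5}$$

**Lemma 3.4.** *Take times $s_0<\dots<s_j$, with $j\le K$ and gaps $\Delta_i\le r_n$. Start the modified chain at $y$, and let $p_\lambda$ be the joint density of its increments, the $i$th divided by $\sqrt{\Delta_i}$. Let $q_\lambda$ be the density of $j$ independent $N(0,(a+\lambda\dot a)(s_0,y))$ vectors. Then, uniformly in the times and in $y$,*
$$\max_{0\le k\le3}\ \sup_{|\lambda|\le\lambda_0}\|\partial_\lambda^k(p_\lambda-q_\lambda)\|_{L^1}\to0.$$

*Proof.* Consider one transition from $(s,x)$, and put $\Sigma=a(s,x)$. Rescale time by $\Delta$ and space by $(\Delta\Sigma)^{1/2}$. The resulting pair of coefficients has the form $\theta^0+\lambda\theta^1$, and uniformly
$$\|\theta^0\|+\big\|\theta^1-(\Sigma^{-1/2}\dot a(s,x)\Sigma^{-1/2},0)\big\|\to0.$$
For the supremum norms this follows from uniform continuity and from the factor $\sqrt\Delta$ in the drift. That settles the time-homogeneous case. Under (2.1), we also have $\sum_jo_j^2\le C\sum_j\omega(2^{-j}\sqrt\Delta)^2\to0$ for both pairs.

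Proposition 3.1 now gives the assertion for one transition, together with uniform $L^1$ bounds on all $\lambda$-derivatives.

For several transitions, use Leibniz' rule and replace the factors one at a time by the Gaussian kernels frozen at their own starting points. These kernels and their derivatives are dominated by a fixed Gaussian function. For bounded normalized increments, all starting points approach $(s_0,y)$ uniformly. Uniform continuity of $(a,\dot a)$ completes the proof. ∎

All true transition laws have densities. Indeed, conditioning at time $t-\Delta$ and using (3.5) bounds the singular part at time $t$ by $C\Delta^2$, for every small $\Delta$.

Let $B=[v,v']$ consist of at most $K$ steps. Let $\mathcal I^+(B)$ be the family of nondegenerate intersections of observation intervals with $B$. It consists of $\mathcal I(B)$ and at most $2m$ further intervals. For a labelled interval $I=[s,t]$, put $X_I=(Y_t^{p(I)}-Y_s^{p(I)})/\sqrt{|I|}$.

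**Proposition 3.2.** *Let $p$ and $p'$ be the densities of $(X_I)_{I\in\mathcal I^+(B)}$ given $Y_v=y$, under $\sigma_*$ and $\sigma_*+\eta_nu$. Put $\xi^+=\xi_{\mathcal I^+(B)}(\cdot\,;(a,\dot a)(v,y))$. For fixed $K$, uniformly in $B$ and $y$,*
$$\big\|\sqrt{p'}-\sqrt p-\tfrac12\eta_n\xi^+\sqrt p\,\big\|_{L^2}^2\le o(\eta_n^2)+Cr_n|B|.$$

*Proof.* The vector is a linear image of the normalized increments in Lemma 3.4, under a matrix with orthonormal rows. We keep the notation $p_\lambda,q_\lambda$ for the image densities. The conclusion of that lemma is preserved.

It suffices to argue along any sequence of blocks and starting points. By Lemma 3.1, we may pass to a subsequence on which the dimension is constant and the matrices defining $q_\lambda$ converge. Call the limiting nondegenerate Gaussian family $\bar q_\lambda$. With dots denoting $\lambda$-derivatives, the functions
$$D=p_0+|\ddot p_0|+\int_{-\lambda_0}^{\lambda_0}|\partial_\lambda^3p_\lambda|\,d\lambda$$
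converge in $L^1$, and $|p_\lambda-p_0-\lambda\dot p_0|\le D\lambda^2/2$ a.e.

Since $p_{\pm\lambda}\ge0$, we get $|\dot p_0|\le p_0/\lambda+D\lambda/2$ a.e., simultaneously for all $0<\lambda\le\lambda_0$. Optimizing and using $p_0\le D$ gives Glaeser's bound $|\dot p_0|\le C\sqrt{p_0D}$. Considering separately $p_0\ge\eta_n^2D$ and $p_0<\eta_n^2D$, we obtain
$$\eta_n^{-2}\big(\sqrt{p_{\eta_n}}-\sqrt{p_0}\big)^2\le CD.$$

In $L^1$, both $p_0$ and $p_{\eta_n}$ tend to $\bar q_0>0$, and $(p_{\eta_n}-p_0)/\eta_n$ tends to $\dot{\bar q}_0$. Dominated convergence, with the convergent majorants $CD$, yields
$$\eta_n^{-1}\big(\sqrt{p_{\eta_n}}-\sqrt{p_0}\big)-\tfrac12\xi^+\sqrt{q_0}\to0\quad\text{in }L^2.$$

By (3.5), replacing $p_0,p_{\eta_n}$ by $p,p'$ costs at most $Cr_n|B|$ in squared Hellinger distance. Finally,
$$\|\xi^+(\sqrt p-\sqrt{q_0})\|_{L^2}^2\le\int(\xi^+)^2|p-q_0|\to0,$$
because $\|p-q_0\|_{L^1}\to0$ and both laws have bounded eighth moments. ∎

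### 3.3. A conditional variance inequality

Let $\mathcal O_n$ be the $\sigma$-field of the observations.

**Proposition 3.3.** *For each $l$, let $F_l\in L^4$ be a function of the observations and of the values of $Y$ at the grid points of the $l$th window. For all large $n$,*
$$E\operatorname{Var}\Big(\sum_lF_l\,\Big|\,\mathcal O_n\Big)\le C\sum_l\|F_l\|_4^2.$$

*Proof.* We show that $|E\operatorname{Cov}(F_l,F_{l'}\mid\mathcal O_n)|\le Ce^{-c|l-l'|}\|F_l\|_4\|F_{l'}\|_4$. The inequality then follows by summation.

*Step 1: good windows.* In each window choose an $M$-link and its longest step $[s,t]$, of length $\Delta$. Write the transition density over this step as
$$k(x,y)=\int k_1(x,z)k_2(z,y)\,dz,$$
where $k_1,k_2$ are the densities over its two halves. The midpoint has conditional density $\pi_{x,y}(z)=k_1(x,z)k_2(z,y)/k(x,y)$.

Let $\pi^\circ_{x,y}$ be the density of $N((x+y)/2,\Delta a(s,x)/4)$. Apply Lemma 3.4 to the two halves with $\lambda=0$, and use (3.5). This gives, uniformly,
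$$E\big[\|\pi_{Y_s,Y_t}-\pi^\circ_{Y_s,Y_t}\|_{L^1}\mid Y_s\big]\to0.$$

Call the window *good* if the oscillation of $Y$ over the grid points of the link is at most $\rho\sqrt\Delta$, and the last $L^1$ distance is at most $\delta$. Fix $\rho$ large. For every fixed $\delta>0$ and all large $n$, the conditional probability that a window is bad, given the past at its left end, is at most $2^{-8}$.

Let $Y'$ be a copy of the grid vector of $Y$, conditionally independent of it given $\mathcal O_n$. Suppose that a window is good for both. The copies share an observed value of each component in the link, so $|Y_s-Y'_s|+|Y_t-Y'_t|\le C\rho\sqrt\Delta$.

We can therefore fix $\delta$ so that the minimum of their two Gaussian midpoint densities has integral at least $3\delta$. The minimum of their true midpoint densities then has integral at least $\delta$. By the Cauchy–Schwarz inequality,
$$R:=\frac{k(Y_s,Y'_t)\,k(Y'_s,Y_t)}{k(Y_s,Y_t)\,k(Y'_s,Y'_t)}\ge\Big(\int\sqrt{\pi_{Y_s,Y_t}\,\pi_{Y'_s,Y'_t}}\Big)^2\ge\delta^2. \tag{3.6}$$

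*Step 2: exchanging segments.* Let $j=l'-l-1\ge1$. Cut the grid at the chosen steps of the $j$ intermediate windows. This produces segments numbered $0,\dots,j$, with ratios $R_1,\dots,R_j$ as in (3.6).

Take independent fair signs $\epsilon_0,\dots,\epsilon_j$, and exchange the $i$th segments of $Y$ and $Y'$ when $\epsilon_i=-1$. Let $\mathcal H$ be generated by $\mathcal O_n$ and the resulting pair of grid vectors.

Given $\mathcal O_n$, the density of the unobserved coordinates of $(Y,Y')$ is proportional to the product of the transition densities of both copies. Exchanges preserve Lebesgue measure and the product of the factors within each segment. The two factors at the $i$th cut depend on the signs only through $\epsilon_{i-1}\epsilon_i$.

Given $\mathcal H$, the products $\epsilon_{i-1}\epsilon_i$ are therefore independent. The realized value of the $i$th product has conditional probability $1/(1+R_i)$, so
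$$\vartheta_i:=|E[\epsilon_{i-1}\epsilon_i\mid\mathcal H]|=\frac{|1-R_i|}{1+R_i}.$$

Let primes denote evaluation at $Y'$. The difference $F_l-F_l'$ is $\epsilon_0$ times an $\mathcal H$-measurable variable, and $F_{l'}-F'_{l'}$ is $\epsilon_j$ times one. Hence
$$|E\operatorname{Cov}(F_l,F_{l'}\mid\mathcal O_n)|=\tfrac12|E(F_l-F_l')(F_{l'}-F'_{l'})|\le2\|F_l\|_4\|F_{l'}\|_4\Big\|\prod_i\vartheta_i\Big\|_2.$$

*Step 3: decay.* Put $\kappa=\delta^2\wedge2^{-8}$. Consider three kinds of exceptional index: the window is bad for $Y$; it is bad for $Y'$; or $R_i>1/\kappa$. Given $\mathcal H$, events of the third kind are independent and have probability at most $\kappa$.

For each kind, the probability of at least $j/4$ exceptional indices is at most $2^j(2^{-8})^{j/4}=2^{-j}$. Outside these three events, (3.6) gives $\kappa\le R_i\le1/\kappa$ for at least $j/4$ indices. Thus
$$E\prod_i\vartheta_i^2\le3\cdot2^{-j}+\Big(\frac{1-\kappa}{1+\kappa}\Big)^{j/2}.$$
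For $|l-l'|\le1$, the covariance bound follows from the Cauchy–Schwarz inequality. ∎

## 4. Proof of the LAMN property

By Lemma 3.3, it remains to prove [L]. Fix $K$ and divide the grid into blocks $B_k=[v_{k-1},v_k]$ of $K$ steps, the last possibly shorter. There are at most $1+\ell_n/K$ blocks.

In the *enlarged experiment*, all the vectors $Y_{v_k}$ are also observed. By the Markov property its likelihood ratio is
$$Z_n^+(u)=\prod_kp_k'/p_k,$$
where $p_k,p_k'$ are the densities in Proposition 3.2 for $B_k$ and $y=Y_{v_{k-1}}$.

Write $X_k=(X_I)_{I\in\mathcal I(B_k)}$, which is $\mathcal O_n$-measurable. Put
$$\xi_k(x;y)=\xi_{\mathcal I(B_k)}\big(x;(a,\dot a)(v_{k-1},y)\big),\qquad\beta_k(y)=E[\xi_k(X_k;y)\mid Y_{v_{k-1}}=y],$$
$$\bar\xi_k(x;y)=\xi_k(x;y)-\beta_k(y),\qquad\zeta_k=\eta_n\bar\xi_k(X_k;Y_{v_{k-1}}).$$

In the filtration of $Y$, the process $\bar W=\int a(t,Y_t)^{-1/2}(dY_t-\mu\,dt)$ is a Wiener process. Let $X_k^\circ$ be formed like $X_k$ from $a(v_{k-1},Y_{v_{k-1}})^{1/2}\bar W$, and put $\zeta_k^\circ=\eta_n\xi_k(X_k^\circ;Y_{v_{k-1}})$. Both $(\zeta_k)$ and $(\zeta_k^\circ)$ are martingale differences, linear in $u$. We write $E_{k-1}$ for conditioning on the past at $v_{k-1}$.

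**Lemma 4.1.** *For fixed $K$,*
$$\sum_kE(\zeta_k-\zeta_k^\circ)^2\to0,\qquad\sum_kE\big[\zeta_k^4+(\zeta_k^\circ)^4\big]\to0. \tag{4.1}$$
*With $C$ independent of $K$,*
$$\limsup_n\sum_kE\big\|\sqrt{p_k'}-\sqrt{p_k}-\tfrac12\zeta_k\sqrt{p_k}\big\|_{L^2}^2\le C/K. \tag{4.2}$$

*Proof.* The Burkholder–Davis–Gundy inequality and uniform continuity give $E_{k-1}|X_k-X_k^\circ|^8\to0$, uniformly in $k$ and the starting point. The same holds for the vectors indexed by $\mathcal I^+(B_k)$. In particular $\sup_{k,y}|\beta_k(y)|\to0$, and (4.1) follows.

Let $\xi_k^+$ be the score in Proposition 3.2. Lemma 3.1(2) and the preceding approximation give $E_{k-1}(\xi_k^+-\bar\xi_k)^2\le C+o(1)$, with $C$ independent of $K$. Summing Proposition 3.2 over the blocks proves (4.2). ∎

The next lemma replaces the estimate of the bias used for smooth coefficients.

**Lemma 4.2.** *For fixed $K$, $E\operatorname{Var}(\sum_k\zeta_k\mid\mathcal O_n)\to0$.*

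*Proof.* For $I,J\in\mathcal I(B_k)$, the Itô isometry and boundedness of the drift give
$$E[X_IX_J\mid Y_{v_{k-1}}=y]=\frac1{\sqrt{|I||J|}}\int_{I\cap J}a^{p(I)p(J)}(t,y)\,dt+O\big(\omega(\sqrt{|B_k|})\big).$$
The main term and the coefficients of $\xi_k$ have modulus $C_K\omega$ in $y$. Therefore
$$|\bar\xi_k(x;y)-\bar\xi_k(x;y')|\le C_K(1+|x|^2)\big\{\omega(|y-y'|)+\omega(\sqrt{|B_k|})\big\}. \tag{4.3}$$

Form a vector $\hat Y_l$ by taking one observed value of each component in the $l$th window. For $v$ in that window, $\|\omega(|Y_v-\hat Y_l|)\|_8\le C\omega(\sqrt{L_l})$. Put
$$F_l=\sum_{k:\,T_{l-1}\le v_{k-1}<T_l}\big\{\bar\xi_k(X_k;Y_{v_{k-1}})-\bar\xi_k(X_k;\hat Y_l)\big\}.$$
There are at most $N_l$ terms, and at most one of their blocks leaves the window. By (4.3),
$$\|F_l\|_4\le C_K\big\{N_l\,\omega(\sqrt{L_l})+\omega(\sqrt{Kr_n})\big\}.$$

The variable $\sum_k\zeta_k-\eta_n\sum_lF_l$ is $\mathcal O_n$-measurable. Proposition 3.3 thus bounds the expected conditional variance by
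$$\frac{C_K}{b_n}\sum_lN_l^2\,\omega(\sqrt{L_l})^2+C_K\frac{\ell_n}{b_n}\,\omega(\sqrt{Kr_n})^2,$$
which tends to zero by [A2]. ∎

*Proof of Theorem 2.1.* Fix finitely many $u$. Let $K=K_n\to\infty$ so slowly that $K_nr_n\to0$, the limits in (4.1) and Lemma 4.2 persist, and the sum in (4.2) tends to zero.

Lemma 3.2 gives
$$\sum_{v_k\le t}E_{k-1}(\zeta_k^\circ)^2\to\int_0^t\gamma\big(s,(a,\dot a)(s,Y_s)\big)\,ds.$$
The variable $\zeta_k^\circ$ is even in the increments of $\bar W$, so it is conditionally orthogonal to them. It is also a stochastic integral with respect to $\bar W$. Hence it is conditionally orthogonal to the increments of every bounded martingale orthogonal to $\bar W$.

Together with the fourth-moment bound in (4.1), these are the hypotheses of the stable central limit theorem for martingale arrays [12, Theorem 2.2.15]. Using the first part of (4.1), we obtain, jointly in $u$,
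$$\sum_k\zeta_k\to u^\star\Gamma^{1/2}\mathcal N\quad\text{stably}. \tag{4.4}$$

Put $\chi_k=\sqrt{p_k'/p_k}-1$ and $s_k=\int_{\{p_k=0\}}p_k'$. The vanishing of (4.2) says that
$$\sum_kE(\chi_k-\zeta_k/2)^2+\sum_kEs_k\to0.$$
With (4.1), this shows that $\max_k|\chi_k|\to^p0$. It also shows that both $\sum\chi_k^2$ and $\sum E_{k-1}\chi_k^2$ tend to $u^\star\Gamma u/4$ in probability.

Since $2E_{k-1}\chi_k=-E_{k-1}\chi_k^2-s_k$, comparison of the martingale parts gives $2\sum\chi_k=\sum\zeta_k-u^\star\Gamma u/4+o_p(1)$. Expanding the logarithm,
$$\log Z_n^+(u)=\sum_k\zeta_k-\tfrac12u^\star\Gamma u+o_p(1). \tag{4.5}$$

It remains to remove the added observations. Let $\Gamma_n$ be the observable approximation of $\Gamma$ from Lemma 3.2, and put
$$\hat Z_n=\exp\Big(E\Big[\sum_k\zeta_k\,\Big|\,\mathcal O_n\Big]-\tfrac12u^\star\Gamma_nu\Big).$$
Lemma 4.2 and (4.5) give $Z_n^+(u)-\hat Z_n\to^p0$.

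The variables $Z_n^+(u)$ have mean at most one, and their limit law has mean one. They are therefore uniformly integrable, with means tending to one. Approximating them in $L^1$ by the $\mathcal O_n$-measurable variables $\hat Z_n\wedge C$, with $C$ large, gives
$$E\big|Z_n^+(u)-E[Z_n^+(u)\mid\mathcal O_n]\big|\to0.$$

Finally, $Z_n(u)\ge E[Z_n^+(u)\mid\mathcal O_n]$ and $EZ_n(u)\le1$. Hence $Z_n(u)-Z_n^+(u)\to0$ in $L^1$. Statement [L] follows from (4.4) and (4.5). ∎

## Appendix

### Proof of Lemma 2.1

*Part 1.* The coefficient assumptions of [17] imply [A1] with $\omega(r)=r$.

Choose windows with lengths between $r_n$ and $4r_n$. Each contains observations of both components, and hence a 1-link. Let $\delta_1,\delta_2,\delta_3<1/6$ be the constants in condition [A2] of [17]. That condition, tightness of $\ell_n/b_n$, and a union bound over pairs of indices give
$$r_n=O_p(b_n^{-1+\delta_1}),\qquad\max_lN_l=O_p\big(b_n^{\delta_2\vee(\delta_1+\delta_3)}\big).$$
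The left side of (2.2) is at most $4r_n(\max_lN_l)\ell_n/b_n\to^p0$.

Let $G$ be the matrix of normalized overlaps between the two components for the family $\mathcal I([0,t])$. Let $n_1,n_2$ be its dimensions, and put $\rho=\Sigma^{12}/\sqrt{\Sigma^{11}\Sigma^{22}}$. Then $\|G\|\le1$ and
$$\log\det S(\Sigma)=n_1\log\Sigma^{11}+n_2\log\Sigma^{22}-\sum_{k\ge1}\frac{\rho^{2k}}k\operatorname{tr}(GG^\star)^k.$$

Condition [A3] of [17] says that $n_1/b_n$ and $n_2/b_n$ have limits $\int_0^t\alpha_0$ and $\int_0^t\alpha_0'$. Taking Taylor coefficients of the resolvents in that condition gives $b_n^{-1}\operatorname{tr}(GG^\star)^k\to^p\int_0^t\alpha_k$, with $0\le\alpha_k\le\alpha_0$. The intervals straddling $t$ change these traces by only $O(k)$. The function denoted by $a(z,t)$ in [17] is $\alpha(z,t)=\sum_{k\ge0}\alpha_k(t)z^{2k}$.

We have $\mathcal J=-\frac12\partial_\lambda^2\log\det S(\Sigma+\lambda A)|_{\lambda=0}$. Since $|\rho|<1$, we may differentiate and pass to the limit termwise. Put $x=A^{11}/\Sigma^{11}$ and $y=A^{22}/\Sigma^{22}$, and let $\dot\rho$ be the derivative of $\rho$ in direction $A$. With $\alpha=\alpha(\rho,t)$, we obtain [A3] with
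$$\gamma=\frac\alpha2x^2+\frac{\alpha-\alpha_0+\alpha_0'}2y^2+\partial_z\alpha\,\frac{\dot\rho^2}\rho-(\alpha-\alpha_0)\Big(\frac{\dot\rho}\rho+\frac{x+y}2\Big)^2.$$
For $\rho\ne0$ this is the integrand in [17, (2.3)]. At $\rho=0$ its continuous extension retains the nonnegative term $\alpha_1\dot\rho^2$, which the indicators in that formula omit. In particular, condition [H] of [17] implies ours.

*Part 2.* For equidistant sampling, take the steps as windows. Then $\gamma=(2T)^{-1}\operatorname{tr}\{(\Sigma^{-1}A)^2\}$.

For Poisson sampling, the labels of successive interior grid points are i.i.d. End a window as soon as its last $m$ new points have $m$ different labels. Each such window contains an $m$-link. So does the last one, since all components are observed at $T$. The counts $N_l$ are dominated by i.i.d. variables with geometric tails. Hence $\sum N_l^2=O_p(b_n)$ and $\max L_l\to^p0$, which gives (2.2) for every $\omega$.

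For [A3], cut time into cells of length $R/b_n$. The values of $\mathcal J$ on interior cells are i.i.d., with an integrable law that does not depend on $n$. By Lemma 3.1, their means $e_R$ satisfy $|e_{R+R'}-e_R-e_{R'}|\le C$, so $e_R/R$ converges. Apply the law of large numbers and then let $R\to\infty$. This proves [A3] with $\gamma=\lim e_R/R$. Continuity follows from Lemma 3.1(1). ∎

### Proof of Theorem 2.2

After rescaling time, we may take $T=1$. Both examples have zero drift and $\sigma_*=0$.

*Part 1.* It suffices to treat $m=1$, since independent Wiener components can be appended. Multiply $\omega$ by a constant so that $\omega(1)\le1/2$.

For a large integer $Q$, put $\lambda_j=Q^j$ and $\omega_j=\omega(1/\lambda_j)$. Failure of (2.1) gives $V_J:=\sum_{j=1}^J\omega_j^2\to\infty$. Choose a nonzero continuous $\chi$ supported in $[1,2]$, with $0\le\chi\le1$. Set $Y_0=0$ and
$$F(t,x)=\sum_{j\ge1}\omega_j\,\chi\big(\lambda_j^2(1-t)\big)\cos(\lambda_jx),\qquad a=1+\sigma+\sigma F,\qquad|\sigma|<\tfrac14.$$

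The summands have disjoint time supports and amplitudes tending to zero, so $F$ is continuous. Concavity gives $\omega_j\min(2,\lambda_jr)\le2\omega(r)$. Thus parts 1 and 2 of [A1] hold. Since $\partial_\sigma a\ge1/2$, condition [H] holds for the schemes of Lemma 2.1(2).

Put $s=1+\sigma$ and
$$U_J(t,x)=\sum_{j=1}^J\omega_je^{-s\lambda_j^2(1-t)/2}\cos(\lambda_jx).$$
The function $U_J(1,\cdot)$ does not depend on $\sigma$. Apply Itô's formula under the parameter $\sigma$. The initial value is bounded, and the martingale part has variance at most
$$C\sum_{i,j\le J}\omega_i\omega_j\frac{\lambda_i\lambda_j}{\lambda_i^2+\lambda_j^2}\le CV_J.$$
Hence
$$U_J(1,Y_1)=O_p(\sqrt{V_J})-\frac\sigma2\sum_{i\ge1}\sum_{j=1}^J\omega_i\omega_jD_{ij},$$
where
$$D_{ij}=\lambda_j^2\int_0^1\chi\big(\lambda_i^2(1-t)\big)e^{-s\lambda_j^2(1-t)/2}\cos(\lambda_iY_t)\cos(\lambda_jY_t)\,dt.$$

With $x=\lambda_j^2/\lambda_i^2$, we have $|D_{ij}|\le xe^{-x/4}\le CQ^{-2|i-j|}$. Since $(\omega_j)$ is nonincreasing, the terms with $i\ne j$ contribute at most $CQ^{-2}V_J$ to the double sum.

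Let $t_j=1-\lambda_j^{-2}$. The variable $D_{jj}\in[0,1]$ is determined at time $t_j$. For $t$ in the support of its integrand, another use of Itô's formula gives
$$\big|E[\cos(2\lambda_jY_t)\mid\mathcal F_{t_{j-1}}]\big|\le e^{-2s\lambda_j^2(t-t_{j-1})}+|\sigma|\,\|F\|_\infty/s\le\tfrac12.$$
Therefore $E[D_{jj}\mid\mathcal F_{t_{j-1}}]\ge c$, with $c$ independent of $Q$ and $\sigma$. The centred variables are martingale differences, so $\sum_{j\le J}\omega_j^2D_{jj}\ge cV_J-O_p(\sqrt{V_J})$.

Fix $Q$ so that $CQ^{-2}<c/2$, and let $J\to\infty$. Under $\sigma=0$, the statistic $U_J(1,Y_1)/V_J$ tends to zero in probability. Under $\sigma\ne0$, its absolute value exceeds $c|\sigma|/8$ with probability tending to one. The two laws of $Y_1$ are thus mutually singular, and $Y_1$ is observed in every scheme.

*Part 2.* Suppose first that $\omega(r)/r\to\infty$ as $r\to0$. Choose increasing integers $\lambda_n$ such that $\omega_n=\omega(1/\lambda_n)$ satisfies $\omega_{n+1}\le\omega_n/2$ and $\lambda_{n+1}\omega_{n+1}\ge2\lambda_n\omega_n$. Put
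$$F(x)=c\sum_n\omega_n\cos(\lambda_nx),$$
with $c$ small enough that $|F|\le1$. Splitting the series at $\lambda_n\approx1/r$ shows that $F$ has modulus $C\omega$. In the remaining case $\omega(r)\asymp r$ near zero, and we take $F=\cos$, $\lambda_n=n$ and $\omega_n=\omega(1/n)$.

Let $a=\operatorname{diag}(e^\sigma(2+F(x^2)),1)$, where $x^2$ is the second coordinate. Let $Y_0^1=0$, and let $Y_0^2$ be uniform on $[0,2\pi]$. Put
$$L=\lambda_n^{-2},\qquad k=\lfloor\varepsilon\omega_n^{-2}\rfloor,\qquad b_n=k/L.$$
Observe $Y^1$ at the multiples of $1/b_n$ and $Y^2$ at the multiples of $L$. With windows of length $L$, the left side of (2.2) is $k\omega_n^2\to\varepsilon$. Deleting the $o(b_n)$ intervals of $Y^2$ shows that [A3] holds with $\gamma=\frac12(A^{11}/\Sigma^{11})^2$. Thus $\Gamma=1/2$.

Now reveal the entire path of $Y^2$. Under $\sigma=0$, the normalized increments of $Y^1$ are $X_i=\sqrt{v_i}\,G_i$. Here $v_i$ is the average of $2+F(Y^2)$ over the $i$th step, and the $G_i$ are independent standard normal variables, independent of $Y^2$. At $u=1$, the likelihood ratio $Z_n^+$ of this experiment satisfies
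$$\log Z_n^+=\Delta_n-\tfrac14+o_p(1),\qquad\Delta_n=\frac1{2\sqrt{b_n}}\sum_i(G_i^2-1).$$

Suppose that the conclusion of Theorem 2.1 holds. Then $Z_n(1)=E[Z_n^+\mid\mathcal O_n]$ has the same limit law as $Z_n^+$. The nonnegative variable $\sqrt{Z_n(1)}-E[\sqrt{Z_n^+}\mid\mathcal O_n]$ therefore has mean tending to zero. It follows that $\operatorname{Var}(\sqrt{Z_n^+}\mid\mathcal O_n)\to^p0$, so $\Delta_n$ differs from an observable variable by $o_p(1)$. Since $\Delta_n$ is bounded in $L^4$,
$$E\operatorname{Var}(\Delta_n\mid\mathcal O_n)\to0. \tag{A.1}$$

We show that (A.1) is false. In a window $[t,t+L]$, put $\bar v=2+F(Y_t^2)$ and
$$H=\frac1{L\omega_n}\int_t^{t+L}\{F(Y_s^2)-F(Y_t^2)\}\,ds.$$
This variable is bounded in $L^4$, and for large $n$,
$$E\operatorname{Var}(H\mid Y_t^2,Y^2_{t+L})\ge c_0>0. \tag{A.2}$$

To prove (A.2) for the lacunary series, apply Parseval's identity in the uniform variable $Y_t^2$ modulo $2\pi$, and keep only the frequency $\lambda_n$. This gives a constant multiple of $E\operatorname{Var}(\int_0^1e^{iB_s}ds\mid B_1)>0$, where $B$ is a Wiener process. For $F=\cos$, use Taylor's formula and $\operatorname{Var}(\int_0^1B_s\,ds\mid B_1)>0$.

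If the increments $X_i$ in the window were replaced by $\sqrt{\bar v}\,G_i$, conditioning on them would not change (A.2). This replacement changes their joint law with the path of $Y^2$ by at most $C\sqrt\varepsilon$ in total variation, because the relative entropy is at most $Ck\omega_n^2$.

Clip $H$ and any predictor of it at a large fixed level. By the $L^4$ bound, the mean squared error under the replaced law remains at least $c_0/2$. For small $\varepsilon$, it is therefore at least $c_0/4$ under the true law.

Both components are observed at the ends of each window. The windows are thus conditionally independent given $\mathcal O_n$, and the other data do not improve the predictor. Consequently $E\operatorname{Var}(H\mid\mathcal O_n)\ge c_0/4$.

Finally, summing over the steps of the window,
$$\sum_iG_i^2-\sum_i\frac{X_i^2}{\bar v}=-\frac{k\omega_n}{\bar v}H+O_{L^2}(\sqrt k\,\omega_n).$$
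The second sum on the left and $\bar v\in[1,3]$ are observable, and $k\to\infty$. Adding the conditional variances of the $1/L$ windows gives
$$E\operatorname{Var}(\Delta_n\mid\mathcal O_n)\ge\frac{c\,k^2\omega_n^2}{b_nL}=c\,k\omega_n^2\to c\,\varepsilon,$$
which contradicts (A.1). ∎
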